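\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}
\newcommand{\seq}[1]{({#1})}

\begin{document}

\title[Quantitative asynchronous stochastic approximation]{A quantitative convergence theorem for asynchronous stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Asynchronous stochastic approximation updates a few coordinates at a time from noisy and outdated information. We prove bounds that hold uniformly over all maps on $\RR^d$, $d\geq 2$, which are nonexpansive in the maximum norm and have a fixed point within a given distance of the starting point. We assume bounded delays, martingale noise of bounded variance, and nonincreasing step sizes with $\sum\alpha_n=\infty$ and $\sum\alpha_n^{3/2}<\infty$. If each coordinate always has a fixed positive chance of being updated within a bounded number of steps, then the iterates have $O(\varepsilon^{-2})$ fluctuations of size $\varepsilon$ in mean, however unevenly and adaptively the updates are chosen. Under these conditions, normalised $Q$-learning along a single trajectory has a rate of metastability that is independent of the discount factor. We also determine how quickly the chance of an update may decay. If it is of order $n^{-b}$ and the step sizes are of order $n^{-a}$ with $2/3<a<1$, then the iterates converge almost surely when $a+(d-1)b<1$, and can fail to converge when $a+(d-1)b>1$. The proofs rest on a rate of convergence and a uniform length bound for deterministic partially asynchronous iterations.
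\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many stochastic algorithms search for a fixed point of a map $T:\RR^d\to\RR^d$ without ever updating the whole vector at once. At time $n$ a set $Y_n$ of coordinates is selected, and one puts
\begin{equation}
\label{eqn:SA}
x_{n+1}^i:=\begin{cases}x_n^i+\alpha_n\left(T^i(\hat x_{n,i})-x_n^i+\xi_n^i\right)&\text{if }i\in Y_n,\\ x_n^i&\text{otherwise.}\end{cases}
\end{equation}
Here superscripts denote coordinates, $\xi_n$ is noise, and $\hat x_{n,i}$ is a copy of $x_n$ whose entries may be out of date. The best-known example is $Q$-learning \cite{WD}, and the basic convergence result is the following, which we state in a special case:

\begin{theorem}[Tsitsiklis \cite{Ts}]
\label{res:tsitsiklis}
Let $T$ be a strict contraction in the maximum norm. Suppose that the delays are bounded, that $\seq{\xi_n}$ is a martingale difference sequence with bounded conditional variance, that each $Y_n$ is chosen before $\xi_n$ is revealed, and that $\alpha_n\in[0,1]$ with $\sum\alpha_n^2<\infty$. If $\sum_{n:\,i\in Y_n}\alpha_n=\infty$ almost surely for each $i$, then $\seq{x_n}$ converges almost surely to the fixed point of $T$.
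\end{theorem}

Rates of convergence in Theorem \ref{res:tsitsiklis} necessarily deteriorate as the contraction factor tends to $1$. A similar obstruction arises for the Robbins-Siegmund theorem \cite{RS}, where convergence can be arbitrarily slow. Neri and Powell \cite{NP:RS} showed that uniform information survives there in the form of a \emph{learnable rate}: a bound on the number of disjoint time intervals in which the process is likely to fluctuate, and hence a rate of metastability in the sense of Tao \cite{Tao} (see also \cite{Ko,NP:mart}). Their aim is to transfer such information to stochastic algorithms. Their theorem concerns a real-valued Lyapunov process, and passing to the iterates takes further input. In \cite[Section 4]{NP:RS} this is a modulus linking the descent term to the distance from the solution. In the later work of Neri, Pischke and Powell \cite{NPP} it is a compactness argument, which leads to a considerably more complex metastable bound.

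We show that for (\ref{eqn:SA}) the iterates themselves have a learnable rate, with no modulus of this kind. Suppose only that $T$ is \emph{nonexpansive} in the maximum norm, with a fixed point within distance $R$ of $x_0$. Let the delays be at most $q$, the noise variance at most $\sigma^2$, and the step sizes nonincreasing with $\sum\alpha_n=\infty$ and $\sum\alpha_n^{3/2}<\infty$. Suppose that, given the past at time $n$, each coordinate is updated in the next $q$ steps with probability at least $\kappa_n$, where $\seq{\kappa_n}$ is nonincreasing. For $d\geq 2$ we prove the following.
\begin{enumerate}[(i)]
\item If $\kappa_n\geq\kappa>0$, then $\seq{x_n}$ has the learnable rate
\[
\phi(\lambda,\varepsilon)=\frac{C}{\lambda}\left(\frac{R+\sigma}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\right),
\]
where $C$ depends only on $d,q,\kappa$ and $\sum\alpha_n^{3/2}$ (Theorem \ref{res:fluctuations}). For normalised $Q$-learning the rate is therefore independent of the discount factor.
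\item If $\limsup_n\kappa_n^{d-1}\sum_{j<n}\alpha_j=\infty$, then $\seq{x_n}$ converges almost surely to a fixed point (Theorem \ref{res:convergence}). This becomes false if $d-1$ is replaced by any smaller exponent, even for a linear map with a unique fixed point (Theorem \ref{res:divergence}).
\end{enumerate}
Thus for $\alpha_n\asymp n^{-a}$ with $2/3<a<1$ and $\kappa_n\asymp n^{-b}$, the boundary between convergence and divergence is the line $a+(d-1)b=1$. For strict contractions, $a+b\leq 1$ suffices in every dimension. We do not decide what happens on the critical line, and our constants, though computable, grow very quickly with $d$.

The closest earlier results are qualitative or synchronous. Convergence of deterministic \emph{partially asynchronous} iterations for nonexpansive maps was proved, under somewhat different hypotheses and without a rate, by Tseng, Bertsekas and Tsitsiklis \cite{TBT} (see also \cite[Chapter 7]{BT}). The stochastic theory in \cite{ABB,Bo,YWS} uses the ODE method, with conditions on the step sizes and update frequencies that balance the coordinates asymptotically. For synchronous updates in arbitrary norms, Bravo and Cominetti \cite{BC} prove almost sure convergence for $2/3<a\leq 1$ and bound the residuals $\norm{Tx_n-x_n}$; we borrow their way of averaging out the noise. We know of no earlier bound, uniform in $T$, on the residuals or the fluctuations of partially asynchronous nonexpansive iterations with arbitrary imbalance between the coordinates.

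Most of our work goes into two such deterministic bounds. Section \ref{sec:rate} shows that a residual below $\varepsilon$ is reached within $O(R/\kappa^{d-1}\varepsilon)$ rounds, where $\kappa$ is the least total step that a coordinate receives in a round. The difficulty is that residuals need not decrease along the iteration. We get around it with a family of potentials at $2d$ different scales, which the $d$ coordinates cannot all obstruct at once. Section \ref{sec:length} turns this into an inequality of Robbins-Siegmund type whose descent term controls the distance travelled. There we adapt a device of Zolotov \cite{Zo} from the theory of self-contracted curves (cf.\ \cite{ST}). The stochastic results follow in Section \ref{sec:stochastic}.

\section{Quantitative asynchronous convergence}
\label{sec:prelim}

We first fix notation and record some elementary lemmas. Throughout, $d\geq 2$, $\norm{\cdot}$ is the maximum norm on $\RR^d$, and $T:\RR^d\to\RR^d$ satisfies $\norm{Tx-Ty}\leq\norm{x-y}$ and has a fixed point $x_*$. The residual $r(z):=\norm{Tz-z}$ is a $2$-Lipschitz function of $z$. The letter $\ell$ ranges over the $2d$ functionals $z\mapsto\pm z^i$, so that $\norm{z}=\max_\ell\ell(z)$, and we call $i$ the coordinate of $\ell$. We write $[n;m]:=\{n,\ldots,m\}$.

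Let $J_\varepsilon\seq{x_n}$ be the supremum of those $k$ for which there are $i_1<j_1\leq\ldots\leq i_k<j_k$ with $\norm{x_{i_l}-x_{j_l}}\geq\varepsilon$ for every $l$.

\begin{definition}[\cite{NP:mart,NP:RS}]
A function $\phi:(0,1)^2\to\RR$ is a \emph{learnable rate of uniform convergence} for a process $\seq{x_n}$ if, whenever $\lambda,\varepsilon\in(0,1)$ and $a_0<b_0\leq a_1<b_1\leq\ldots$, some $n\leq\phi(\lambda,\varepsilon)$ satisfies
\[
\PP\left(\exists i,j\in[a_n;b_n]\,(\norm{x_i-x_j}\geq\varepsilon)\right)<\lambda.
\]
\end{definition}

These probabilities sum to at most $\EE[J_\varepsilon\seq{x_n}]$. So, as observed in \cite{NP:mart}, any upper bound on $\EE[J_\varepsilon\seq{x_n}]/\lambda$ is a learnable rate. A learnable rate in turn gives the rate of metastability $\tilde g^{(\lceil\phi(\lambda,\varepsilon)\rceil)}(0)$, where $\tilde g(n):=n+g(n)$.

We now describe the deterministic iterations to which (\ref{eqn:SA}) will be reduced.

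\begin{definition}
A \emph{schedule} consists of a finite or infinite sequence of times $0=n_0\leq n_1<n_2<\ldots$ and, for $k\geq 1$ and $n_k\leq n<n_{k+1}$, of step sizes $\alpha_n^i\in[0,1]$ and read times $\tau(n,i,j)\in[n_{k-1};n]$. A \emph{run} on this schedule, with errors $\seq{e_n}$, is a sequence in which $x_0,\ldots,x_{n_1}$ are arbitrary and
\begin{equation}
\label{eqn:run}
x_{n+1}^i=(1-\alpha_n^i)x_n^i+\alpha_n^iT^i(\hat x_{n,i})+e_n^i,\qquad \hat x_{n,i}^{\,j}:=x^j_{\tau(n,i,j)},
\end{equation}
for $n\geq n_1$. The run is \emph{exact} if all errors vanish. \emph{Round} $k$ consists of the points $x_n$ with $n\in[n_k;n_{k+1}]$ and the steps between them.
\end{definition}

\begin{definition}
Let $0<\kappa\leq\theta\leq 1/2$, and put $\Lambda_k^i:=\sum_{n_k\leq n<n_{k+1}}\alpha_n^i$. A schedule is \emph{$(\theta,\kappa)$-admissible} if for every round $k\geq 1$:
\begin{enumerate}
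\item[(A1)] $\prod_{n_k\leq n<n_{k+1}}(1-\alpha_n^i)\geq\theta$ for every $i$;
\item[(A2)] $\Lambda_k^i\geq\kappa$ for every $i$;
\item[(A3)] $\Lambda_k^i\geq\theta$ for at least one $i$.
\end{enumerate}
\end{definition}

Conditions (A1) and (A3) say that a round contains a fixed amount of work, and $\kappa$ measures how unevenly that work may be shared. The usual partially asynchronous model is a special case. There each update uses a fixed relaxation parameter $\gamma\in(0,1)$, each coordinate is updated at least once in any $q$ steps, and delays are at most $q$. We can then take rounds of $q$ steps and $\theta=\kappa=\min\{\gamma,(1-\gamma)^q\}$.

Given a run, let $E_k:=\{x_n:n\in[n_k;n_{k+1}]\}$, let $y_k:=x_{n_{k+1}}$ be the last point of round $k$, and define
\[
\delta_k(z):=\max_{x\in E_k}\norm{x-z},\qquad \Delta(k,j):=\max_{x\in E_k}\delta_j(x),\qquad \omega_k:=\max\Big\{\Delta(k,k),\max_{x\in E_k}r(x)\Big\}.
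\]
So $\omega_k$ is small when round $k$ stays close to one approximate fixed point. Moving every point of the round by at most $\zeta$ changes $\omega_k$ by at most $2\zeta$.

We will often \emph{unroll} the recursion: in an exact run, for $n_1\leq n\leq n'$, the number $x_{n'}^i$ is a convex combination of $x_n^i$, with weight $\prod_{n\leq j<n'}(1-\alpha_j^i)$, and of the numbers $T^i(\hat x_{j,i})$ with $n\leq j<n'$. Note also that (A1) implies
\begin{equation}
\label{eqn:H}
\sum_{n_k\leq n<n_{k+1}}\max_i\alpha_n^i\leq H:=d\log(1/\theta).
\end{equation}

\begin{lemma}
\label{res:basic}
\begin{enumerate}[(a)]
\item If $\seq{x_n}$ and $\seq{x_n'}$ are runs on the same schedule, with errors $\seq{e_n}$ and $\seq{e_n'}$, then
\[
\norm{x_n-x_n'}\leq\max_{j\leq n_1}\norm{x_j-x_j'}+\sum_{n_1\leq j<n}\norm{e_j-e_j'}.
\]
\item In an exact run on a $(\theta,\kappa)$-admissible schedule, $\delta_t(z)\leq\delta_s(z)+H(t-s)r(z)$ for all $s\leq t$ and $z\in\RR^d$.
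\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by induction, since $\norm{\hat x_{n,i}-\hat x'_{n,i}}\leq\max_{j\leq n}\norm{x_j-x_j'}$. For (b), let $u_n:=\max_{n_s\leq j\leq n}\norm{x_j-z}$. For $n\geq n_{s+1}$ we have $\norm{T\hat x_{n,i}-z}\leq u_n+r(z)$, and so $u_{n+1}\leq u_n+r(z)\max_i\alpha_n^i$. Now sum and use (\ref{eqn:H}).
\end{proof}

Three operations preserve exactness and admissibility. We can \emph{shift} a run by discarding the rounds before $s$ and treating round $s$ as round $0$. We can \emph{restart} the shifted run from a point $z$, by replacing every point of that round by $z$ and keeping the schedule; by Lemma \ref{res:basic} (a) no point moves by more than $\delta_s(z)$. Finally, a run with $E_0=\{z\}$ can be \emph{appended} to a run whose last point is $z$, by directing all reads from its round $0$ to that last point.

The last lemma of this section is a pigeonhole principle for directions.

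\begin{lemma}
\label{res:pigeonhole}
For $B\geq 1$ let $m=m(B):=2d\,8^d\lceil 1+16\log B\rceil+1$. Let $E\subseteq\RR^d$ be finite and nonempty, and put $\delta(z):=\max_{x\in E}\norm{x-z}$. Suppose that $z_1,\ldots,z_m$ satisfy $\delta(z_1)>0$ and $\delta(z_a)\leq B\delta(z_b)$ whenever $a<b$. Then there are $a<b$ such that for all $z$,
\[
\norm{z-z_b}\leq\delta(z_b)/8\implies\delta(z)\geq\norm{z-z_a}+\delta(z_a)/4.
\]
\end{lemma}

\begin{proof}
Write $D_a:=\delta(z_a)>0$. For each $\ell$ fix a point of $E$ that maximises $\ell$. One of these $2d$ points, say $o_a$, has $\norm{z_a-o_a}=D_a$. Cover $[-1,1]^d$ by $8^d$ cubes of side $1/4$, and colour $a$ by $o_a$ together with a cube containing $u_a:=(z_a-o_a)/D_a$. Some colour class has more than $1+16\log B$ members. Since $\log(16/15)\geq 1/16$, the hypothesis forces this class to contain $a<b$ with $D_b\geq\frac{15}{16}D_a$.

Let $o:=o_a=o_b$. Given $z$ with $\norm{z-z_b}\leq D_b/8$, put $u:=(z-o)/D_b$. Then $\norm{u}\geq 7/8$ and $\norm{u-u_a}\leq 3/8$. As $\delta(z)\geq D_b\norm{u}$ and $z-z_a=(D_b-D_a)u+D_a(u-u_a)$, we obtain
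\[
\delta(z)-\norm{z-z_a}\geq\left(D_b-|D_b-D_a|\right)\norm{u}-\tfrac38D_a\geq\left(\tfrac{49}{64}-\tfrac38\right)D_a\geq\tfrac14D_a.\qedhere
\]
\end{proof}

\section{The quantitative convergence theorem}
\label{sec:rate}

In this section and the next, all runs are on $(\theta,\kappa)$-admissible schedules and have finitely many rounds $0,\ldots,N$. Our first main result bounds the search for an approximate fixed point.

\begin{theorem}[Quantitative asynchronous convergence theorem]
\label{res:rate}
There is a constant $C$, depending only on $d$ and $\theta$, such that every run with $N\geq 1$, $\delta_0(x_*)\leq R$ and $\sum\norm{e_n}\leq\Err$ satisfies
\[
\min_{1\leq k\leq N}\omega_k\leq\frac{CR}{\kappa^{d-1}N}+2\Err.
\]
\end{theorem}

Until we come to the proof of the theorem, all runs are exact. For $c>0$ define
\[
M_c(k):=\max_{k\leq j\leq N}\left(\Delta(k,j)-c(j-k)\right)\geq 0.
\]
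This measures how far the future of the run gets ahead of a motion of speed $c$. To study it at a given round $k$ we use
\begin{equation}
\label{eqn:bF}
\begin{aligned}
b_\ell&:=\max\{\ell(x)-c(j-k):k\leq j\leq N,\ x\in E_j\},\\
F(z)&:=\max_\ell\left(b_\ell-\ell(z)\right)=\max_{k\leq j\leq N}\left(\delta_j(z)-c(j-k)\right),
\end{aligned}
\end{equation}
so that $M_c(k)=\max_{x\in E_k}F(x)$. We call $\ell$ \emph{live} if $b_\ell>\max_{x\in E_k}\ell(x)$.

\begin{lemma}
\label{res:live}
If $\ell$ is live, then $b_\ell-\ell(Tz)\leq F(z)-\theta c$ for every $z\in\RR^d$.
\end{lemma}

\begin{proof}
Let $i$ be the coordinate of $\ell$. We have $b_\ell=\ell(x)-c(j-k)$ for some $j>k$ and $x\in E_j$. The first point $x_{n_j}$ of round $j$ also lies in $E_{j-1}$, so $\ell(x_{n_j})\leq\ell(x)-c$. Unroll the recursion from $x_{n_j}$ to $x$. The weight of $x_{n_j}$ is at least $\theta$, so some vector $\hat x=\hat x_{n,i}$ read during round $j$ has $\ell(T\hat x)\geq\ell(x)+\theta c$. Each entry of $\hat x$ comes from a point of $E_{j-1}\cup E_j$, whence $\norm{\hat x-z}\leq F(z)+c(j-k)$. Therefore
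\[
b_\ell+\theta c\leq\ell(T\hat x)-c(j-k)\leq\ell(Tz)+\norm{\hat x-z}-c(j-k)\leq\ell(Tz)+F(z).\qedhere
\]
\end{proof}

\begin{lemma}
\label{res:growth}
For $k<N$ we have $M_c(k+1)\leq M_c(k)+2c$. Consequently
\begin{equation}
\label{eqn:spread}
\Delta(k,j)\leq M_c(0)+c(k+j)\qquad\text{for all }k,j\in[0;N].
\end{equation}
\end{lemma}

\begin{proof}
The set $Q:=\{z:F(z)\leq M_c(k)+c\}$ is a product of intervals and contains $E_k$. We show by induction that it contains $E_{k+1}$. Suppose that $n_{k+1}\leq n<n_{k+2}$ and $x_{n_k},\ldots,x_n\in Q$. Then every $\hat x_{n,i}$ lies in $Q$. If $\ell$ is live, with coordinate $i$, then $b_\ell-\ell(x_{n+1})$ is a convex combination of $b_\ell-\ell(x_n)$ and $b_\ell-\ell(T\hat x_{n,i})$. Both are at most $M_c(k)+c$, the second by Lemma \ref{res:live}. If $\ell$ is not live, then $b_\ell-\ell(x_{n+1})\leq\Delta(k,k+1)\leq M_c(k)+c$. So $x_{n+1}\in Q$.

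It follows that $M_c(k+1)\leq\max_{x\in E_{k+1}}F(x)+c\leq M_c(k)+2c$. For (\ref{eqn:spread}) we may assume $k\leq j$, and then $\Delta(k,j)\leq M_c(k)+c(j-k)\leq M_c(0)+c(k+j)$.
\end{proof}

We next show that $M_c$ drops substantially whenever the scale $c$ separates the coordinates into those that move much more than $c$ and those that move much less. Fix the constants
\[
L:=4d^2+3,\qquad G:=4dL+1,\qquad K:=\theta^{-L}(G+2L),\qquad \eta:=\theta/4,
\]
and let $\mu_i(k)$ be the diameter of $\{x^i:x\in E_1\cup\ldots\cup E_k\}$.

\begin{lemma}
\label{res:drop}
Let $2\leq k<L\leq N$ and $0<c\leq\omega_1$. Suppose that each coordinate $i$ is either \emph{fast}, meaning $\mu_i(k-1)>Kc$, or \emph{slow}, meaning $\mu_i(k+1)\leq\eta c\min\{1,\Lambda_{k+1}^i\}$. Then $M_c(k)\leq M_c(0)-Gc$.
\end{lemma}

\begin{proof}
Write $M:=M_c(0)$, and define $b_\ell$ and $F$ by (\ref{eqn:bF}) at round $k$. Suppose that the coordinate $i$ of $\ell$ is slow. The sum of $\alpha_n^i\,\ell(T\hat x_{n,i}-x_n)$ over the steps of round $k+1$ is the change in $\ell$ during that round, which is at most $\eta c\Lambda^i_{k+1}$. Hence
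\begin{equation}
\label{eqn:slow}
\ell(T\hat x_{n,i}-x_n)\leq\eta c\qquad\text{for some }n_{k+1}\leq n<n_{k+2}.
\end{equation}
If every coordinate were slow, then $E_1,\ldots,E_{k+1}$ and these vectors $\hat x_{n,i}$ would all lie in a box of diameter at most $\eta c$, and (\ref{eqn:slow}) would give $\omega_1\leq 3\eta c<c$. So some coordinate is fast, and (\ref{eqn:spread}) yields
\begin{equation}
\label{eqn:Mlarge}
M>(K-2L)c\geq(G+1)c.
\end{equation}

We claim that
\begin{equation}
\label{eqn:claim}
\text{if $x\in E_k\cup E_{k+1}$ and $b_\ell-\ell(x)\geq M-Gc$, then the coordinate of $\ell$ is slow.}
\end{equation}
Let $i$ be that coordinate, and choose $j\geq k$ and $y\in E_j$ with $b_\ell=\ell(y)-c(j-k)$, so that
\begin{equation}
\label{eqn:tight}
\ell(y)-\ell(x)\geq M-Gc+c(j-k).
\end{equation}
Let $u$ range over the numbers $\ell(x_n)$ with $n\in[n_1;n_k]$. These form a set of diameter $\mu_i(k-1)$. We call the numbers $\ell(T\hat x_{n,i})$ with $n_h\leq n<n_{h+1}$ the \emph{targets} of round $h\geq 1$. By (\ref{eqn:spread}) and nonexpansiveness, targets of rounds $h$ and $h'$ differ by at most $M+c(h+h')$. Put $B:=(G+2L)c$. There are two cases.

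Suppose first that every target of rounds $1,\ldots,j$ is less than $\ell(y)$. By unrolling, $\ell(y)$ is a convex combination of any given $u$ and such targets, so $u\geq\ell(y)\geq\ell(x)+M-Gc$. On the other hand $u\leq\ell(x)+M+2Lc$ by (\ref{eqn:spread}). Thus $\mu_i(k-1)\leq B$.

Suppose instead that one of those targets is at least $\ell(y)$. Then every target of rounds $1,\ldots,k+1$ is at least $\ell(y)-M-c(j+L)$, and by (\ref{eqn:tight}) this is at least $\ell(x)-B$. By (\ref{eqn:spread}) the same lower bound holds for every $u$. Now $\ell(x)$ is a convex combination of any given $u$, with weight at least $\theta^L$, and targets of rounds $1,\ldots,k+1$. It follows that $0\leq u-\ell(x)+B\leq\theta^{-L}B$, and so $\mu_i(k-1)\leq\theta^{-L}B=Kc$. In both cases $i$ is not fast, which proves (\ref{eqn:claim}).

Now assume for a contradiction that $M_c(k)>M-Gc$, and choose $\ell$ and $x\in E_k$ with $b_\ell-\ell(x)=M_c(k)$. By (\ref{eqn:claim}) the coordinate $i$ of $\ell$ is slow. Since $M_c(k)>c$ by (\ref{eqn:Mlarge}), while $\ell$ varies by at most $\eta c$ on $E_k$, the functional $\ell$ is live. Taking $n$ as in (\ref{eqn:slow}) and applying Lemma \ref{res:live}, we get
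\[
F(\hat x_{n,i})\geq b_\ell-\ell(T\hat x_{n,i})+\theta c\geq b_\ell-\ell(x)-2\eta c+\theta c=M_c(k)+2\eta c.
\]
The entries of $\hat x_{n,i}$ come from $E_k\cup E_{k+1}$, so there are $\ell'$ and $x'\in E_k\cup E_{k+1}$ with $b_{\ell'}-\ell'(x')\geq M_c(k)+2\eta c$. By (\ref{eqn:claim}) the coordinate of $\ell'$ is also slow. But then
\[
b_{\ell'}-\ell'(x')\leq b_{\ell'}-\ell'(x)+\eta c\leq M_c(k)+\eta c,
\]
which is impossible.
\end{proof}

No single scale need separate the coordinates at all times, so we use several. Given $\varepsilon>0$, define $2d$ \emph{levels} and a potential by
\[
c_{a,b}:=\varepsilon\left(\frac{\eta\kappa}{K}\right)^a\left(\frac{\eta\theta}{K}\right)^b\quad(a\in[0;d-1],\ b\in\{0,1\}),\qquad \Phi(k):=\sum_{a,b}\frac{M_{c_{a,b}}(k)}{c_{a,b}}.
\]
Note that
\begin{equation}
\label{eqn:levels}
\sum_{a,b}\frac{1}{c_{a,b}}\leq\frac{C_0}{\kappa^{d-1}\varepsilon},\qquad C_0:=\frac{2d}{\theta}\left(\frac{K}{\eta}\right)^d.
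\end{equation}

\begin{lemma}
\label{res:Phi}
For $s<N$ we have $\Phi(s+1)\leq\Phi(s)+4d$. If $s+L\leq N$ and $\omega_{s+1}\geq\varepsilon$, then $\Phi(s+L)\leq\Phi(s)-1$.
\end{lemma}

\begin{proof}
The first statement follows from Lemma \ref{res:growth}. For the second, shift the run so that $s=0$. For each coordinate $i$ and level $c$, the truth value of $\mu_i(h)>Kc$ changes at most once as $h$ increases. There are $2d^2$ such statements, so for some $k\in\{2,4,\ldots,4d^2+2\}$ none of them changes between $h=k-1$ and $h=k+1$.

By (A3) there is $i_0$ with $\Lambda^{i_0}_{k+1}\geq\theta$. Put $\nu_{i_0}:=\theta$, and $\nu_i:=\kappa$ for $i\neq i_0$. Say that $i$ \emph{obstructs} $c$ if
\[
\eta\nu_ic<\mu_i(k+1)\leq Kc.
\]
Start from $c=\varepsilon$, and whenever some $i$ obstructs $c$, replace $c$ by $\eta\nu_ic/K$. After this replacement $Kc<\mu_i(k+1)$, so $i$ never obstructs again. The procedure therefore stops at one of the levels $c_{a,b}$. At that level every coordinate is slow or, by the choice of $k$, fast. By Lemmas \ref{res:drop} and \ref{res:growth}, its term in $\Phi$ increases by at most $2L-G$ between rounds $0$ and $L$. Each other term increases by at most $2L$, and $4dL-G=-1$.
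\end{proof}

\begin{proof}[Proof of Theorem \ref{res:rate}]
By Lemma \ref{res:basic} (a), deleting the errors changes each $\omega_k$ by at most $2\Err$, so we may assume that the run is exact. It then stays within $R$ of $x_*$, and hence $M_c(0)\leq 2R$ and $\omega_k\leq 2R$. This deals with $N<L$. Otherwise let $\varepsilon:=\min_{1\leq k\leq N}\omega_k$, which we may suppose positive. Since $\Phi\geq 0$, Lemma \ref{res:Phi} and (\ref{eqn:levels}) give
\[
\frac{N}{2L}\leq\left\lfloor\frac NL\right\rfloor\leq\Phi(0)\leq\frac{2C_0R}{\kappa^{d-1}\varepsilon}.
\]
So the theorem holds with $C:=4LC_0$.
\end{proof}

The joint dependence on $\kappa$ and the accuracy is optimal up to a logarithmic factor. The following is proved in Appendix \ref{app:lower}.

\begin{theorem}
\label{res:lower}
For each $d\geq 2$ there is $c>0$ with the following property. For all $0<\kappa\leq c$ and $0<\varepsilon\leq 1/d$ there are a linear nonexpansive map and an exact run, on a $(1/2,\kappa)$-admissible schedule without delays and with $\delta_0(0)=1$, whose residual stays at least $\varepsilon$ for at least
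\[
\frac{c}{\kappa^{d-1}\,\varepsilon\,\log^{d-2}(1/\kappa)}
\]
rounds.
\end{theorem}

\section{A Robbins-Siegmund inequality for the length of a run}
\label{sec:length}

Theorem \ref{res:rate} finds one quiet round. To count fluctuations we need to control all rounds together. In this section constants may depend on $d$, $\theta$ and $\kappa$, but on nothing else.

\begin{theorem}
\label{res:length}
There is a constant $C$ such that every run with $\delta_0(x_*)\leq R$ and $\sum\norm{e_n}\leq\Err$ satisfies
\[
\sum_k\omega_k\leq C(R+\Err)\qquad\text{and}\qquad\sum_{n\geq n_1}\norm{x_{n+1}-x_n}\leq C(R+\Err).
\]
If the run is exact, then also $\omega_k\leq CR/k$ for all $k\geq 1$.
\end{theorem}

As $C$ does not depend on $N$, the theorem extends at once to infinite runs. We need three lemmas on exact runs. The first says that a run whose $\omega_k$ stay large for a long time cannot end close to where it began.

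\begin{lemma}
\label{res:reverse}
There is $C_1\geq 1$ such that if $s<t$ and $\omega_k\geq\varepsilon>0$ for all $k\in[s+1;t]$, then $(t-s)\varepsilon\leq C_1(\delta_s(y_t)+\varepsilon)$.
\end{lemma}

\begin{proof}
Let $\Phi^*$ be the supremum of $\Phi(0)$ over all finite exact runs on $(\theta,\kappa)$-admissible schedules with $E_0=\{y_t\}$. It is finite, since such runs have $M_c(0)\leq 2\norm{y_t-x_*}$. Discard the rounds after $t$ from the given run, and append one of these runs with $\Phi(0)\geq\Phi^*-1$. As $y_t\in E_t$, the combined run has $\Phi(t)\geq\Phi^*-1$.

Restarting the combined run from $y_t$ at round $s$ produces another of the runs in the supremum, and changes each $M_c(s)$ by at most $2\delta_s(y_t)$. By (\ref{eqn:levels}) the combined run therefore satisfies
\[
\Phi(s)\leq\Phi^*+\frac{2C_0\delta_s(y_t)}{\kappa^{d-1}\varepsilon}.
\]
Finally, Lemma \ref{res:Phi} gives $\Phi(t)\leq\Phi(s)-\lfloor(t-s)/L\rfloor+4dL$. Combining the three inequalities, $(t-s)/L\leq 2C_0\delta_s(y_t)/(\kappa^{d-1}\varepsilon)+4dL+2$.
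\end{proof}

The second lemma is our substitute for monotonicity of the residuals.

\begin{lemma}
\label{res:bursts}
There is $C_2\geq 1$ such that $\omega_t\leq C_2\,\omega_s$ whenever $s\leq t$.
\end{lemma}

\begin{proof}
Put $B:=2+3HC_1$, $m:=m(B)$, $\Theta:=24(1+HC_1)$ and $C_2:=\Theta^m$, and suppose that $\omega_t>C_2\omega_s$. For $a\in[1;m]$ let $\varepsilon_a:=\omega_t\Theta^{-a}$, and let $s_a$ be the last $k\in[s;t]$ with $\omega_k\leq\varepsilon_a$. Then $s_m\leq\ldots\leq s_1<t$. Choose $z_a\in E_{s_a}$ and put $D_a:=\delta_t(z_a)$.

Since $r(z_a)\leq\varepsilon_a$, we have $\Theta\varepsilon_a\leq\omega_t\leq 2D_a+\varepsilon_a$, and hence $0<\varepsilon_a\leq 3D_a/\Theta\leq D_a$. Since also $\delta_{s_a}(y_t)\leq D_a+\varepsilon_a$, Lemma \ref{res:reverse} gives
\[
(t-s_a)\varepsilon_a\leq 3C_1D_a.
\]
Let $a<b$. We apply Lemma \ref{res:basic} (b) twice with $z=z_b$. From round $s_b$ to round $s_a$ it gives $\norm{z_a-z_b}\leq\varepsilon_b+3HC_1D_b$, so that $D_a\leq D_b+\norm{z_a-z_b}\leq BD_b$. From round $s_a$ to round $t$ it gives
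\[
D_b\leq\norm{z_a-z_b}+\varepsilon_a+H(t-s_a)\frac{\varepsilon_a}{\Theta}\leq\norm{z_a-z_b}+\frac{D_a}{8}.
\]
But Lemma \ref{res:pigeonhole}, with $E=E_t$ and $z=z_b$, provides $a<b$ with $D_b\geq\norm{z_a-z_b}+D_a/4$, a contradiction.
\end{proof}

Put $C_3:=2C_1C_2$ and $P:=\lceil 8C_3\rceil$, and call the multiples of $P$ in $[0;N]$ the \emph{grid}. For grid points $s<t$ write $D(s,t):=\delta_s(y_t)$. If $\omega_t>0$, then by Lemma \ref{res:bursts} we may apply Lemma \ref{res:reverse} with $\varepsilon=\omega_t/C_2$. As $t-s\geq P\geq 2C_1$, in every case we obtain
\begin{equation}
\label{eqn:grid}
(t-s)\omega_t\leq C_3D(s,t),\qquad\text{and in particular}\qquad\omega_t\leq D(s,t)/8.
\end{equation}
Now let $B:=1+HC_3$, and define $\rho(t,t):=0$ and
\[
\rho(s,t):=\min_{z\in\RR^d}\left(\delta_s(z)+8B\norm{z-y_t}+H(t-s)r(z)\right)\qquad(s<t).
\]
For grid points $s<u\leq t$ we have
\begin{equation}
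\label{eqn:rho}
D(s,t)\leq\rho(s,t)\leq BD(s,t),\qquad\rho(u,t)\leq\rho(s,t),\qquad D(s,u)\leq 2\rho(s,t).
\end{equation}
The first pair of inequalities follows from the triangle inequality and, on taking $z=y_t$, from (\ref{eqn:grid}). The next follows from Lemma \ref{res:basic} (b). The last is clear for $u=t$, and otherwise follows from $D(s,u)\leq D(s,t)+D(u,t)$.

The middle statement in (\ref{eqn:rho}) says that the run behaves like a self-contracted curve with respect to $\rho$. Sums of pairwise distances with rapidly varying weights were used to bound the length of such curves in \cite[Lemma 11]{Zo}. We maximise a sum of this kind to obtain a Lyapunov function. With $m:=m(2B)$ and $W:=17m^2B^2$, let
\[
V(s):=\max\Big\{\sum_{0\leq a<b\leq m}W^b\rho(t_a,t_b)\ :\ s=t_0\leq t_1\leq\ldots\leq t_m\text{ grid points}\Big\}.
\]

\begin{lemma}
\label{res:V}
\begin{enumerate}[(a)]
\item For every grid point $s>0$ we have $V(s)\leq V(s-P)-\omega_s$.
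\item If two exact runs on the same schedule differ pointwise by at most $\zeta$ from round $s$ onwards, then their values of $V(s)$ differ by at most $C_4\zeta$, where $C_4:=m^2W^m(1+8B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) holds because each value of $\rho$ changes by at most $(1+8B)\zeta$. For (a), let $t_0,\ldots,t_m$ attain $V(s)$. We claim that $\rho(t_0,t_1)=0$.

Suppose not, and put $D_a:=D(t_0,t_a)$ for $a\geq 1$. By (\ref{eqn:rho}) we have $D_1>0$ and $D_a\leq 2BD_b$ for $a\leq b$. Take $1\leq a<b$ from Lemma \ref{res:pigeonhole}, applied to $E_{t_0}$ and the points $y_{t_1},\ldots,y_{t_m}$. A minimiser $z$ for $\rho(t_0,t_b)$ satisfies $8B\norm{z-y_{t_b}}\leq BD_b$, so the conclusion of that lemma applies to it. Using the same $z$ to bound $\rho(t_a,t_b)$, and then (\ref{eqn:grid}), we find
\[
\rho(t_0,t_b)-\rho(t_a,t_b)\geq\delta_{t_0}(z)-\delta_{t_a}(z)\geq\delta_{t_0}(z)-\norm{z-y_{t_a}}-\omega_{t_a}\geq D_a/8.
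\]
Now replace each of $t_1,\ldots,t_a$ by $t_0$. By (\ref{eqn:rho}), no term whose second index exceeds $a$ decreases, and the term indexed by $(a,b)$ gains at least $W^{a+1}D_a/8$. There are at most $m^2$ other terms. One with second index $b'\leq a$ was at most $W^a\rho(t_0,t_{b'})\leq 2B^2W^aD_a$. As $W>16m^2B^2$ and $D_a>0$, the sum has strictly increased. This contradicts maximality and proves the claim.

Finally, in the maximising tuple replace $t_0=s$ by $s-P$. No term decreases, and the term indexed by $(0,1)$ rises from $0$ to $W\rho(s-P,t_1)\geq WD(s-P,s)/2\geq\omega_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{res:length}]
For a grid point $s$, let $x^{(s)}$ be the exact run that agrees with the given run on round $s$ and then follows the same schedule. Let $X_s\geq 0$ be its value of $V(s)$, and let $\Err_s$ be the sum of $\norm{e_n}$ over those of the rounds $s+1,\ldots,s+P$ that exist. By Lemma \ref{res:basic} (a), $x^{(s)}$ is within $\Err_s$ of the given run on these rounds. If $s+P\leq N$, it is therefore within $\Err_s$ of $x^{(s+P)}$ from round $s+P$ onwards. Lemma \ref{res:V} now gives
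\begin{equation}
\label{eqn:RS}
X_{s+P}\leq X_s-\omega_{s+P}+(C_4+2)\Err_s.
\end{equation}
This is a nonstochastic Robbins-Siegmund inequality with descent term $\omega_{s+P}$. Comparison with the constant run at $x_*$, for which $V=0$, shows that $X_0\leq C_4R$. Since $\omega_0\leq 2R$, summing (\ref{eqn:RS}) bounds the sum of $\omega_s$ over the grid by $(C_4+2)(R+\Err)$. For $s\leq k<s+P$, Lemma \ref{res:bursts} applied to $x^{(s)}$ gives $\omega_k\leq C_2\omega_s+2\Err_s$, and the bound on $\sum_k\omega_k$ follows.

For a step $n$ in round $k$ we have $|T^i(\hat x_{n,i})-x_n^i|\leq\norm{\hat x_{n,i}-x_n}+r(x_n)\leq\omega_{k-1}+2\omega_k$. By (\ref{eqn:H}) the length of the run is thus at most $3H\sum_k\omega_k+\Err$. The statement about exact runs follows from Theorem \ref{res:rate} and Lemma \ref{res:bursts}.
\end{proof}

\section{Convergence of asynchronous stochastic algorithms}
\label{sec:stochastic}

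We now return to the algorithm (\ref{eqn:SA}), with $\hat x_{n,i}$ defined from read times as in (\ref{eqn:run}). Fix a filtration $\seq{\FF_n}$ and an integer $q\geq 1$, put $t_n:=\sum_{j<n}\alpha_j$, and assume the following.
\begin{enumerate}
\item[(S1)] The point $x_0$ is deterministic, with $\norm{x_0-x_*}\leq R$. The step sizes $\alpha_n\in(0,1/2]$ are deterministic and nonincreasing, with $t_n\to\infty$ and $\sum\alpha_n^{3/2}\leq S<\infty$.
\item[(S2)] The nonempty set $Y_n\subseteq[1;d]$ and the read times $\tau(n,i,j)\in[\max\{0,n-q\};n]$ are $\FF_n$-measurable. The noise $\xi_n$ is $\FF_{n+1}$-measurable, with $\EE[\xi_n\mid\FF_n]=0$ and $\EE[(\xi_n^i)^2]\leq\sigma^2$.
\item[(S3)] For a deterministic nonincreasing sequence $\kappa_n\in(0,1]$ and all $n$ and $i$, almost surely
\[
\PP\left(i\in Y_{n+1}\cup\ldots\cup Y_{n+q}\mid\FF_n\right)\geq\kappa_n.
\]
\end{enumerate}
We do not assume that the iterates are bounded, that the fixed point is unique, or that the update frequencies converge. For $i\notin Y_n$ we may and do set $\xi_n^i:=0$ and $\hat x_{n,i}:=x_n$.

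Let $\alpha_n^i:=\alpha_n$ for $i\in Y_n$, and $\alpha_n^i:=0$ otherwise. Put $n_0:=n_1:=0$, and for $k\geq 1$ let $n_{k+1}$ be the least multiple $n$ of $q$ with $t_n-t_{n_k}\geq q$. This defines a random schedule with deterministic rounds, in which $q\leq t_{n_{k+1}}-t_{n_k}\leq 2q$. Since $1-\alpha\geq 4^{-\alpha}$ on $[0,1/2]$, conditions (A1) and (A3) always hold with $\theta:=16^{-q}/d$. Moreover $\sqrt{\alpha_{n_{k+1}}}\leq\sum_{n_k\leq n<n_{k+1}}\alpha_n^{3/2}$ for $k\geq 1$, so that
\begin{equation}
\label{eqn:roots}
\sum_{k\geq 1}\sqrt{\alpha_{n_k}}\leq 1+S,\qquad\text{and hence}\qquad k^2\alpha_{n_k}\leq(1+S)^2.
\end{equation}
Only (A2) can fail. Call round $k\geq 1$ \emph{$\kappa$-bad} if $\Lambda_k^i<\theta\kappa$ for some $i$.

\begin{lemma}
\label{res:bad}
If $0<\kappa\leq\kappa_{n_{k+1}}$, then round $k$ is $\kappa$-bad with probability at most $8d\,\alpha_{n_k}/\kappa$.
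\end{lemma}

\begin{proof}
Fix $i$, put $\alpha:=\alpha_{n_k}$, and let $n$ range over the multiples of $q$ strictly between $n_k$ and $n_{k+1}$. Let $\zeta_n:=\alpha_n$ if $i\in Y_{n-q+1}\cup\ldots\cup Y_n$, and $\zeta_n:=0$ otherwise. By monotonicity of the step sizes,
\[
\Lambda_k^i\geq\sum_n\zeta_n\qquad\text{and}\qquad\sum_n\alpha_n\geq\frac{t_{n_{k+1}}-t_{n_k+q}}{q}\geq\frac12.
\]
Since $e^{-u}\leq 1-u/2$ on $[0,1]$, (S3) gives $\EE[e^{-\zeta_n/\alpha}\mid\FF_{n-q}]\leq e^{-\kappa\alpha_n/(2\alpha)}$. Thus $\EE[e^{-\Lambda_k^i/\alpha}]\leq e^{-\kappa/(4\alpha)}$, and Markov's inequality yields $\PP(\Lambda_k^i<\kappa/8)\leq e^{-\kappa/(8\alpha)}\leq 8\alpha/\kappa$. It remains to note that $\theta\leq 1/8$ and sum over $i$.
\end{proof}

To remove the noise we use the averaged sequence of \cite[Section 2.1]{BC}. Define
\[
U_0:=0,\qquad U_{n+1}:=(1-\alpha_n)U_n+\alpha_n\xi_n,\qquad z_n:=x_n-U_n,
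\]
and let $\Err:=(q+1)\sum_n\alpha_n\norm{U_n}$. The martingale $N_n:=\sum_{j<n}\alpha_j\xi_j$ satisfies $\EE[\norm{N_n}_2^2]\leq d\sigma^2S$, where $\norm{\cdot}_2$ is the Euclidean norm, and
\begin{equation}
\label{eqn:U}
U_n=N_n-\sum_{j<n}\alpha_jU_j.
\end{equation}

\begin{lemma}
\label{res:noise}
The sequence $\seq{z_n}$ is a run on the above schedule with $\sum\norm{e_n}\leq\Err$, and $\norm{z_n-x_*}\leq R+\Err$ for all $n$. Moreover $\EE[\Err^2]^{1/2}\leq(q+1)(2+S)\sigma\sqrt d$, and $U_n\to 0$ almost surely.
\end{lemma}

\begin{proof}
Subtracting the recursions, we see that (\ref{eqn:run}) holds for $\seq{z_n}$ with $e_n^i=\alpha_n(T^i(\hat x_{n,i})-T^i(\hat z_{n,i}))$ if $i\in Y_n$, and $e_n^i=\alpha_nU_n^i$ otherwise. So $\norm{e_n}$ is at most the sum of $\alpha_j\norm{U_j}$ over $j\in[\max\{0,n-q\};n]$. This bounds the errors, and Lemma \ref{res:basic} (a) then bounds $\norm{z_n-x_*}$.

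Define $v_0:=\alpha_0$ and $v_{n+1}:=(1-\alpha_n)v_n+\alpha_n^2$. By induction, $v_n\geq\alpha_n$ and $\EE[\norm{U_n}_2^2]\leq d\sigma^2v_n$. Concavity of the square root gives
\[
\sqrt{v_{n+1}}\leq\sqrt{v_n}-\tfrac12\alpha_n\sqrt{v_n}+\tfrac12\alpha_n^{3/2},
\]
so that $\sum\alpha_n\sqrt{v_n}\leq 2+S$. The bound on $\Err$ follows from Minkowski's inequality. Finally, $\seq{U_n}$ converges almost surely by (\ref{eqn:U}), and its limit is $0$ because $\Err<\infty$ and $t_n\to\infty$.
\end{proof}

From now on $\omega_k$ and $\delta_k$ refer to the run $\seq{z_n}$. We first treat the case in which $\kappa_n$ does not decay.

\begin{theorem}
\label{res:fluctuations}
Assume (S1)--(S3) with $\kappa_n\geq\kappa>0$. There is a constant $C$, depending only on $d,q,\kappa$ and $S$, such that $\EE[\sum_n\alpha_nr(x_n)]\leq C(R+\sigma)$ and
\[
\EE[J_\varepsilon\seq{x_n}]\leq C\left(\frac{R+\sigma}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\right)
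\]
for all $\varepsilon>0$. In particular, $\seq{x_n}$ has the learnable rate of uniform convergence
\[
\phi(\lambda,\varepsilon):=\frac{C}{\lambda}\left(\frac{R+\sigma}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\right).
\]
\end{theorem}

\begin{proof}
Let $Z$ be the number of $\kappa$-bad rounds. By Minkowski's inequality, Lemma \ref{res:bad} and (\ref{eqn:roots}), we have $\EE[Z^2]^{1/2}\leq(1+S)\sqrt{8d/\kappa}$.

In each bad round, change the schedule so that $\alpha_n^i=\alpha_n$ for every $i$. Keep the sequence $\seq{z_n}$ as it is, and absorb the difference into the errors. This costs at most $\alpha_nr(z_n)\leq 2\alpha_n(R+\Err)$ per step, and so at most $4q(R+\Err)$ per bad round. The new schedule is $(\theta,\theta\kappa)$-admissible. Applying Theorem \ref{res:length} to each sample path, we get
\[
\sum_k\omega_k+\sum_n\norm{z_{n+1}-z_n}\leq C'(1+Z)(R+\Err),
\]
where $C'$ depends only on $d,q$ and $\kappa$. By the Cauchy-Schwarz inequality and Lemma \ref{res:noise}, the right-hand side has mean at most $C''(R+\sigma)$, where $C''$ also depends on $S$. The first claim follows, since $\sum\alpha_nr(x_n)\leq 2q\sum_k\omega_k+2\Err$.

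By (\ref{eqn:U}), the total variation of $\seq{x_n-N_n}$ is at most $\Gamma:=\sum\norm{z_{n+1}-z_n}+\Err$. Hence
\[
J_\varepsilon\seq{x_n}\leq\frac{2\Gamma}{\varepsilon}+J_{\varepsilon/2}\seq{N_n}.
\]
For the last term we use the standard stopping argument. Let $\nu_0:=0$, and let $\nu_{j+1}$ be the first $n>\nu_j$ with $\norm{N_n-N_{\nu_j}}\geq\varepsilon/4$. If $a<b$ and $\norm{N_a-N_b}\geq\varepsilon/2$, then $[a+1;b]$ contains some $\nu_j$. By orthogonality of martingale increments, $(\varepsilon/4)^2\EE[J_{\varepsilon/2}\seq{N_n}]\leq d\sigma^2S$, which completes the proof.
\end{proof}

The first estimate also gives a direct bound on the search for an approximate solution: for $n\geq 1$,
\[
\PP\left(\forall j<n\,(r(x_j)\geq\varepsilon)\right)\leq\frac{C(R+\sigma)}{\varepsilon t_n}.
\]

As a concrete example, consider a Markov decision process with $d\geq 2$ state-action pairs, rewards $g_n\in[0,1]$ and discount factor $\gamma\in[0,1)$. We normalise values by the factor $1-\gamma$. Along a trajectory $\seq{s_n,a_n}$, the $Q$-learning algorithm changes one entry at each step:
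\[
Q_{n+1}(s_n,a_n):=(1-\alpha_n)Q_n(s_n,a_n)+\alpha_n\Big((1-\gamma)g_n+\gamma\max_aQ_n(s_{n+1},a)\Big).
\]

\begin{corollary}
\label{res:Q}
Let $Q_0\in[0,1]^d$ be fixed and let the step sizes be as in (S1). Let the actions be chosen by any history-dependent rule under which, given the past, each state-action pair is visited in the next $q$ steps with probability at least $\kappa>0$. Then $\seq{Q_n}$ has the learnable rate of uniform convergence $C/(\lambda\varepsilon^2)$, where $C$ depends only on $d,q,\kappa$ and $S$, and in particular not on $\gamma$.
\end{corollary}

\begin{proof}
Let $\FF_n$ be the history up to and including $(s_n,a_n)$, let $Y_n:=\{(s_n,a_n)\}$, and let $T$ be the normalised Bellman operator. It is nonexpansive and has a fixed point in $[0,1]^d$. The iterates and the sampled targets take values in $[0,1]$, so Theorem \ref{res:fluctuations} applies with $R=\sigma=1$.
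\end{proof}

In a communicating decision process, the hypothesis holds for any rule that always gives each action a fixed positive probability, with $q$ and $\kappa$ independent of $\gamma$. This includes the usual rules that act greedily with respect to $Q_n$ apart from a fixed chance of exploring.

We finish by allowing $\kappa_n$ to tend to zero. Here the precise exponent in Theorem \ref{res:rate} matters.

\begin{theorem}
\label{res:convergence}
Assume (S1)--(S3) and $\limsup_{n\to\infty}\kappa_n^{d-1}t_n=\infty$. Then $\seq{x_n}$ converges almost surely to a (random) fixed point of $T$.
\end{theorem}

\begin{proof}
Put $\bar\kappa_k:=\kappa_{n_{2k+1}}$. If $n_{2k+1}\leq n<n_{2k+3}$, then $\kappa_n^{d-1}t_n\leq 4q(k+1)\bar\kappa_k^{d-1}$. So $k\bar\kappa_k^{d-1}\to\infty$ along some infinite set $I\subseteq\NN$. By Lemma \ref{res:bad} and (\ref{eqn:roots}), the probability that one of the rounds $k+1,\ldots,2k$ is $\bar\kappa_k$-bad is at most
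\[
\frac{8dk\,\alpha_{n_k}}{\bar\kappa_k}\leq\frac{8d(1+S)^2}{k\bar\kappa_k^{d-1}},
\]
which tends to $0$ along $I$. Almost surely, then, $\Err<\infty$ and there are infinitely many $k\in I$ for which none of these rounds is bad. For such $k$ the rounds $k,\ldots,2k$ form a run on a $(\theta,\theta\bar\kappa_k)$-admissible schedule, and Theorem \ref{res:rate} gives
\[
\min_{k<j\leq 2k}\omega_j\leq\frac{C(R+\Err)}{(\theta\bar\kappa_k)^{d-1}k}+2\sum_{n\geq n_k}\norm{e_n}.
\]
Hence $\liminf_j\omega_j=0$. As $\seq{z_n}$ is bounded, there is a fixed point $z$ with $\liminf_j\delta_j(z)=0$. Comparing with the constant run at $z$, Lemma \ref{res:basic} (a) gives
\[
\sup_{n\geq n_j}\norm{z_n-z}\leq\delta_j(z)+\sum_{n\geq n_j}\norm{e_n}.
\]
So $z_n\to z$, and $x_n\to z$ by Lemma \ref{res:noise}.
\end{proof}

In particular, $\kappa_n$ may decay like $t_n^{-\beta}$ for any $\beta<1/(d-1)$. The next result, proved in Appendix \ref{app:lower}, shows that this threshold is exact for the class of nonexpansive maps.

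\begin{theorem}
\label{res:divergence}
Let the step sizes be as in (S1), let $\beta>1/(d-1)$, and take
\begin{equation}
\label{eqn:rotation}
T(x^1,\ldots,x^d):=(x^2,\ldots,x^d,-x^1),\qquad x_0:=(1,\ldots,1).
\end{equation}
There are $c>0$ and independent singletons $Y_n$, with $\PP(Y_n=\{i\})\geq c(1+t_n)^{-\beta}$ for all $n$ and $i$, such that the iterates (\ref{eqn:SA}), without noise or delays, do not converge even in probability.
\end{theorem}

If $\alpha_n\asymp n^{-a}$ with $2/3<a<1$, then $t_n\asymp n^{1-a}$. For $\kappa_n\asymp n^{-b}$, Theorem \ref{res:convergence} therefore applies when $a+(d-1)b<1$, and Theorem \ref{res:divergence} with $\beta=b/(1-a)$ applies when $a+(d-1)b>1$.

\appendix

\section{Proofs of Theorems \ref{res:lower} and \ref{res:divergence}}
\label{app:lower}

Cyclic examples in which longer and longer periods of neglect prevent convergence are familiar from the study of agreement algorithms (see e.g.\ \cite[Chapter 7]{BT}). We need a version in which no coordinate is ever wholly neglected. The point is that a disturbance must pass through $d-1$ slowly updated coordinates before it can reduce the size of the oscillation.

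Let $T$ and $x_0$ be as in (\ref{eqn:rotation}). Extend superscripts to all integers by $x^{i+d}:=-x^i$, so that $(Tx)^i=x^{i+1}$. Consider the recursion (\ref{eqn:run}) from $x_0$, without delays or errors. Divide time into consecutive \emph{phases} $p=1,2,\ldots$, and say that phase $p$ \emph{favours} the coordinate congruent to $1-p$ modulo $d$.

\begin{lemma}
\label{res:phases}
Suppose that over the steps of phase $p$ the favoured coordinate has $\prod_n(1-\alpha_n^i)\leq\gamma_p$, and every other coordinate has $\sum_n\alpha_n^i\leq\epsilon_p$, where $0<\epsilon_p\leq 4^{-d}$ and $\epsilon_{p+1}\geq\epsilon_p/4$. Define
\[
m_1:=1,\qquad m_{p+1}:=m_p-2(2\epsilon_p)^{d-1}-2\gamma_p.
\]
Then $x_n^{2-p}\geq m_{p+1}$ throughout phase $p$.
\end{lemma}

\begin{proof}
Note that $\norm{x_n}\leq 1$ for all $n$. In phase $p$ write $w^j:=x^{j+1-p}$ for $j\in[1;d]$. Then $w^j$ moves towards $w^{j+1}$ for $j<d$, while $-w^d$, which belongs to the favoured coordinate, moves towards $w^1$. We show by induction on $p$ that at the start of phase $p$,
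\begin{equation}
\label{eqn:start}
m_p-w^j\leq(2\epsilon_p)^{d-j}\qquad\text{for }j\in[1;d-1].
\end{equation}
This is clear for $p=1$. If it holds for $p$, then throughout the phase
\begin{equation}
\label{eqn:during}
m_p-w^j\leq 2(2\epsilon_p)^{d-j}\qquad\text{for }j\in[1;d].
\end{equation}
Indeed, this is trivial for $j=d$. If it holds for $j+1$, then unrolling gives $m_p-w^j\leq(2\epsilon_p)^{d-j}+\epsilon_p\cdot 2(2\epsilon_p)^{d-j-1}$, as required. The case $j=1$ of (\ref{eqn:during}) gives the conclusion for phase $p$.

At the end of the phase, unrolling gives $m_p-(-w^d)\leq 2\gamma_p+2(2\epsilon_p)^{d-1}$, that is, $-w^d\geq m_{p+1}$. The variables of the next phase are $-w^d,w^1,\ldots,w^{d-1}$. Our assumptions imply $2(2\epsilon_p)^{d-j}\leq(2\epsilon_{p+1})^{d-j-1}$ for $j\in[1;d-2]$, so (\ref{eqn:start}) holds for $p+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{res:lower}]
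Put $h:=d\varepsilon\leq 1$ and use the map $(1-h)I+hT$. Each round is a single step, of size $1/2$ in the favoured coordinate and $\kappa$ in the others. This schedule is $(1/2,\kappa)$-admissible, and the run is also a run for $T$ with step sizes $h/2$ and $h\kappa$. Let each phase have $\lceil 2(d-1)h^{-1}\log(1/\kappa)\rceil$ steps. For small $\kappa$, Lemma \ref{res:phases} applies with $\gamma_p=\kappa^{d-1}$ and $\epsilon_p=2d\kappa\log(1/\kappa)$. So $\norm{x_n}\geq 1/2$ for at least $c'(\kappa\log(1/\kappa))^{-(d-1)}$ phases, where $c'>0$ depends only on $d$.

Since $T^d=-I$, where $T^d$ here denotes the $d$-fold composition, we have $\norm{Tx-x}\geq 2\norm{x}/d$. During these phases the residual of $(1-h)I+hT$ is therefore at least $h/d=\varepsilon$. Multiplying the number of phases by their length gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{res:divergence}]
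Decreasing $\beta$ strengthens the claim, so we may assume $\beta\leq 2$. Choose the phases so that the sum of $\alpha_n$ over phase $p$ lies between $l_p:=4\log(p+8)$ and $l_p+1$. In phase $p$, select each unfavoured coordinate with probability $cp^{-\beta}$, where $c\leq 1/(2d)$, and the favoured one with the remaining probability, which is at least $1/2$. Since $1+t_n\geq p$ in phase $p$, these probabilities satisfy the required lower bound.

By independence and linearity, the means $\EE[x_n]$ satisfy (\ref{eqn:run}) with step sizes $\alpha_n\PP(Y_n=\{i\})$. For small $c$, Lemma \ref{res:phases} applies to them with
\[
\gamma_p=e^{-l_p/2}=(p+8)^{-2},\qquad\epsilon_p=cp^{-\beta}(l_p+1).
\]
We have $\sum_p2\gamma_p\leq 1/4$. Because $\beta(d-1)>1$, we can also choose $c$ so that $\sum_p2(2\epsilon_p)^{d-1}\leq 1/4$. Then $m_p\geq 1/2$ for all $p$. Consequently $\EE[x_n^1]\geq 1/2$ in the phases $p\equiv 1$, and $\EE[x_n^1]\leq-1/2$ in the phases $p\equiv d+1$, modulo $2d$. The means do not converge, and as $\norm{x_n}\leq 1$, the sequence $\seq{x_n}$ cannot converge in probability.
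\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB} \textsc{Abounadi, J., Bertsekas, D.~P., and Borkar, V.~S.} Stochastic approximation for nonexpansive maps: Application to $Q$-learning algorithms. \emph{SIAM J. Control Optim. 41} (2002), 1--22.

\bibitem{BT} \textsc{Bertsekas, D.~P., and Tsitsiklis, J.~N.} \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{Bo} \textsc{Borkar, V.~S.} Asynchronous stochastic approximations. \emph{SIAM J. Control Optim. 36} (1998), 840--851.

\bibitem{BC} \textsc{Bravo, M., and Cominetti, R.} Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. \emph{SIAM J. Control Optim. 62} (2024). arXiv:2208.04193.

\bibitem{Ko} \textsc{Kohlenbach, U.} \emph{Applied Proof Theory: Proof Interpretations and their Use in Mathematics}. Springer, 2008.

\bibitem{NPP} \textsc{Neri, M., Pischke, N., and Powell, T.} Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741, 2026.

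\bibitem{NP:mart} \textsc{Neri, M., and Powell, T.} On quantitative convergence for stochastic processes: Crossings, fluctuations and martingales. arXiv:2406.19979, 2024.

\bibitem{NP:RS} \textsc{Neri, M., and Powell, T.} A quantitative Robbins-Siegmund theorem. arXiv preprint, October 2024.

\bibitem{RS} \textsc{Robbins, H., and Siegmund, D.} A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{ST} \textsc{Stepanov, E., and Teplitskaya, Y.} Self-contracted curves have finite length. \emph{J. London Math. Soc. 96} (2017), 455--481.

\bibitem{Tao} \textsc{Tao, T.} Soft analysis, hard analysis, and the finite convergence principle. In \emph{Structure and Randomness}. American Mathematical Society, 2008.

\bibitem{TBT} \textsc{Tseng, P., Bertsekas, D.~P., and Tsitsiklis, J.~N.} Partially asynchronous, parallel algorithms for network flow and other problems. \emph{SIAM J. Control Optim. 28} (1990), 678--710.

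\bibitem{Ts} \textsc{Tsitsiklis, J.~N.} Asynchronous stochastic approximation and $Q$-learning. \emph{Machine Learning 16} (1994), 185--202.

\bibitem{WD} \textsc{Watkins, C.~J.~C.~H., and Dayan, P.} $Q$-learning. \emph{Machine Learning 8} (1992), 279--292.

\bibitem{YWS} \textsc{Yu, H., Wan, Y., and Sutton, R.~S.} Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv preprint, 2024.

\bibitem{Zo} \textsc{Zolotov, V.} Sets with small angles in self-contracted curves. arXiv:1804.00234, 2018.

\end{thebibliography}

\end{document}
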